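# Approximate Bayesian Computation with Statistical Distances Selects the Wrong Latent Gaussian Model below a Sharp Simulation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with statistical distances compares whole empirical distributions, and is expected to make model selection reliable once the tolerance is small. We show that this fails when the observations share a latent Gaussian field. For $n$ observations from a logistic Gaussian process of smoothness $a>2$, ABC with the Wasserstein distance of order $p\in[1,2]$, the Cramér–von Mises distance or the energy distance rejects a true hypothesis on the latent variance with probability tending to one. The exact posterior is consistent. The failure occurs at every vanishing acceptance rate $q_n$ with $\log(1/q_n)=o(n^{1/(2a+1)})$, so no polynomial simulation budget removes it. For the three quadratic distances, the ABC posterior converges to $(2a+2)/(2a+3)$ times the true variance. For these distances the threshold is sharp: above it, ABC recovers the true variance and selects the true model against every separated alternative. We trace the failure to a property of Gaussian measures that holds in arbitrary norms.

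## 1 Introduction

Model selection is hardest when likelihoods cannot be evaluated, and latent variables are a common reason why they cannot. Approximate Bayesian computation (ABC) scores each model by how often its simulations fall near the data. When nearness is measured through summary statistics, the resulting model probabilities can be unrelated to the exact ones (Robert et al., 2011; Marin et al., 2014).

Full data ABC uses a distance between empirical distributions instead (Park et al., 2016; Bernton et al., 2019; Nguyen et al., 2020; Frazier, 2020). Concentration results for ABC now cover broad classes of distances and some nonparametric problems (Legramanti et al., 2025; Nguyen, 2026). They locate the distribution of the data, but cannot decide between two models that both approximate it. Grazian (2024) studies full data ABC for model selection, gives a consistency theorem for separated models with independent data, and identifies overlap and dependence as the unresolved cases. The question is whether, in these cases, a feasible number of simulations leads ABC to the model that the exact posterior selects.

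We answer this question negatively for a standard latent Gaussian model. We also identify the wrong limit, and determine the order of the logarithm of the budget needed to escape it. Both candidate models have a scalar parameter, one of them is correct, and the empirical distribution is sufficient across models.

Three lines of earlier work are related. First, ABC is biased at a fixed tolerance in hidden Markov models, but that bias vanishes with the tolerance (Dean et al., 2014). Second, ABC with a quantile threshold is a nearest neighbor method (Biau et al., 2015). Such methods, and the differentiation of measures behind them, fail for specially constructed examples in infinite dimension (Preiss, 1979; Cérou and Guyader, 2006; Preiss et al., 2021; Pestov, 2025). Those results concern exactly observed points of a metric space, and give no relation between sample size and simulation budget. Third, a good random code for a Gaussian source has smaller variance than the source (Berger, 1971). This idea underlies our argument, which also builds on the study of randomly centered Gaussian balls by Dereich (2003) and Dereich and Lifshits (2005).

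Section 2 defines the models and the algorithm. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses what remains open. The proofs are in Appendices A–E.

## 2 Background

### 2.1 Notation and Setting

Let $e_j(x)=\sqrt2\cos(\pi jx)$ on $[0,1]$. Fix $a>2$ and $\sigma_0>0$, and put
$$X=\sigma_0\sum_{j\ge1}j^{-a-1/2}\xi_je_j,\qquad f_w=\frac{e^w}{\int_0^1e^w},$$
where the $\xi_j$ are independent standard normal variables. A dataset with amplitude $s>0$ is generated by drawing $w=sX$ and then drawing $n$ independent points from $f_w$. This is the logistic Gaussian process (Lenk, 1988), the fixed-size analogue of the log-Gaussian Cox process (Møller et al., 1998). Its observations are exchangeable and dependent.

We compare, with equal prior probabilities,
$$M_1:\ s=1,\qquad M_2:\ s\sim\pi_2,$$
where $\pi_2$ has compact support $S\subset(0,\infty)$ and no atom at $1$. The overall prior of $s$ is $\Pi=(\delta_1+\pi_2)/2$. The observed data $y=(y_1,\dots,y_n)$ come from $M_1$.

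### 2.2 Approximate Bayesian Computation

Let $z$ be a simulated dataset with amplitude $s$ and its own latent field. For a discrepancy $\mathcal D$, the acceptance probability is
$$\alpha_s(\varepsilon)=\mathbb P\{\mathcal D(y,z)\le\varepsilon\mid y\}.$$
We treat both usual versions of the ABC posterior $\widehat\Pi_n$.

- In the *tolerance version*, $\widehat\Pi_n(ds)\propto\alpha_s(\varepsilon_n)\Pi(ds)$, where $\varepsilon_n$ is such that acceptance has positive probability.
- In the *quantile version*, we simulate $N_n$ independent pairs $(s,z)$ with $s\sim\Pi$ and keep the $m_n\ge1$ pairs closest to $y$. Ties are broken by order of simulation. Then $\widehat\Pi_n$ is the empirical law of the retained amplitudes, and $q_n=m_n/N_n$ is the acceptance rate.

In both versions, the ABC probability of $M_1$ is $\widehat\pi_n(M_1\mid y)=\widehat\Pi_n(\{1\})$.

## 3 ABC Model Selection under Latent Dependence

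### 3.1 Statistical Distances

Let $F_y$ and $F_z$ be the empirical distribution functions, and let $\Delta=F_z-F_y$. We consider the Wasserstein distances of order $1\le p\le2$, the Cramér–von Mises distance and the energy distance:
$$\mathcal W_p^p=\frac1n\sum_{i=1}^n|y_{(i)}-z_{(i)}|^p,\qquad \mathcal C^2=\int\Delta^2\,\frac{dF_y+dF_z}{2},\qquad \mathcal E^2=\int_0^1\Delta^2\,dx.$$
The last is the maximum mean discrepancy with kernel $\min(x,x')$. We call $\mathcal W_2$, $\mathcal C$ and $\mathcal E$ *quadratic*.

### 3.2 Theoretical results

Define
$$\kappa_n=n^{1/(2a+1)},\qquad \varepsilon_n^*=\kappa_n^{-a-1}=n^{-(a+1)/(2a+1)}.$$
There are two regimes.

**(A1) (Subcritical).** In the tolerance version, $\varepsilon_n\to0$ and $\varepsilon_n/\varepsilon_n^*\to\infty$. In the quantile version, $q_n\to0$ and $\log(1/q_n)/\kappa_n\to0$.

**(A2) (Supercritical).** In the tolerance version, $\varepsilon_n/\varepsilon_n^*\to0$. In the quantile version, $\log(1/q_n)/\kappa_n\to\infty$.

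Assumption (A1) holds whenever $q_n\to0$ and $N_n$ is polynomial in $n$. It also allows tolerances of smaller order than $n^{-1/2}$.

**Theorem 3.1 (Rejection of the True Model).** *The exact posterior probability of $M_1$ tends to one almost surely. Suppose that $\pi_2((1-\delta,1))>0$ for every $\delta>0$, and that (A1) holds. Then, for every distance in Section 3.1,*
$$\widehat\pi_n(M_1\mid y)\xrightarrow{p}0.$$

The proof is in Appendix C. The tolerance version concerns the target distribution itself, so a more efficient sampler for that target gives the same wrong answer.

For $\beta>1$, let
$$\psi_\beta(s)=s^{2/\beta}\Big(1+\frac1{\beta s^2}\Big).$$
This function decreases until $s^2=1-1/\beta$ and increases afterwards.

**Theorem 3.2 (The Wrong Limit and the Sharp Threshold).** *Let the distance be quadratic, and let $\beta=2a+3$.*

*(i) Under (A1), $\widehat\Pi_n(U)\xrightarrow{p}1$ for every open set $U$ containing the minimizers of $\psi_\beta$ over the support of $\Pi$. This holds for any prior $\Pi$ with compact support in $(0,\infty)$.*

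*(ii) Under (A2), $\widehat\Pi_n(U)\xrightarrow{p}1$ for every open set $U$ containing $1$.*

*In particular, if $1\notin S$ and $\min_S\psi_\beta<\psi_\beta(1)$, then*
$$\widehat\pi_n(M_1\mid y)\xrightarrow{p}\begin{cases}0&\text{under (A1)},\\ 1&\text{under (A2)}.\end{cases}$$

The proof is in Appendix D. Informally, acceptance forces the leading coefficients of the simulated field to match those of the observed field. The remaining coefficients are not matched, and add to the distance. Reducing the amplitude makes the matching harder only to second order, while it reduces the unmatched part to first order. The effect ends when ABC matches many more than the $\kappa_n$ coefficients that the data can resolve.

The next result shows that this preference for smaller amplitudes does not depend on the form of the norm. Let $Y$ be a centered Gaussian element of a separable Banach space, let $Y'$ be an independent copy, and put
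$$\varphi(\varepsilon)=-\log\mathbb P(\|Y\|\le\varepsilon),\qquad \ell_s(x,\varepsilon)=-\log\mathbb P(\|sY'-x\|\le\varepsilon).$$

**Theorem 3.3 (Contraction in an Arbitrary Norm).**

*(i) Suppose that $A^{-1}\varepsilon^{-r}\le\varphi(\varepsilon)\le A\varepsilon^{-r}$ for some $A,r>0$ and all small $\varepsilon$. There are $s_*<1$ and $c>0$, depending only on $A$ and $r$, with the following property. For each $s\in[s_*,1)$, almost surely $\ell_1(Y,\varepsilon)\asymp\varepsilon^{-r}$ and*
$$\liminf_{\varepsilon\to0}\varepsilon^r\{\ell_1(Y,\varepsilon)-\ell_s(Y,\varepsilon)\}\ge c(1-s).$$

*(ii) Suppose that the space is Hilbert and that the covariance eigenvalues satisfy $\lambda_j\sim c_\lambda j^{-\beta}$, with $c_\lambda>0$ and $\beta>1$. Put $r=2/(\beta-1)$. For some $c>0$, almost surely*
$$\varepsilon^r\ell_s(Y,\varepsilon)\to c\,\psi_\beta(s)^{\beta/(\beta-1)}\qquad\text{for all }s>0.$$
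*The lower bound in this limit is uniform on compact subsets of $(0,\infty)$.*

The proof is in Appendix A. By part (i), a ball around a typical draw of $Y$ is exponentially more likely under $sY$ than under $Y$, although the two laws are mutually singular. Part (ii) is a calculation of the kind made by Dereich (2003), and is included for completeness.

## 4 Examples

### 4.1 Latent Variance Hypothesis Test

Take $a=5/2$, the regularity of the Matérn-$5/2$ process, and use a quadratic distance with $q_n\to0$. Let $M_2$ state that the latent variance is $7/8$ of its true value. ABC selects $M_2$ if $\log(1/q_n)=o(n^{1/6})$, and selects $M_1$ if $\log(1/q_n)/n^{1/6}\to\infty$. If instead $\pi_2$ is uniform on $[1/2,2]$, then in the first regime the ABC posterior of $s^2$ concentrates at $7/8$.

Theorem 3.2(i) also gives a correction when $a$ is known. Draw $s$ from the prior, but simulate with amplitude $s\{(2a+2)/(2a+3)\}^{1/2}$. Applying the theorem to the rescaled prior shows that, under (A1), the retained values of $s$ concentrate at the truth.

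### 4.2 Movement Model with Returns

The same failure occurs without a latent Gaussian field. The following is a much simplified relative of the return models compared by Grazian (2024). The first location is uniform on $[0,1]$. Each day the animal reuses its last location with probability $p_0$, and otherwise picks a new uniform location. The true model $M_1$ has a fixed $p_0>0$, and $M_2$ has $p_0=0$. The two models have the same marginal law, but one repeated location makes the exact posterior probability of $M_2$ zero.

**Corollary 4.1.** *Use the quantile version with the energy distance, keeping $m$ of $N$ simulations. If $0<p_0<3/5$, then*
$$\lim_{m/N\to0}\ \lim_{n\to\infty}\mathbb E\,\widehat\pi_n(M_1\mid y)=0.$$
*The same holds for $\mathcal W_1$ for all sufficiently small $p_0>0$.*

Thus, even when half the observations are repeats, ABC can become certain of a model under which repeats are impossible. The proof is in Appendix E.

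## 5 Conclusion

Using the whole empirical distribution with a vanishing tolerance does not make ABC model selection consistent. In the latent Gaussian model, the quadratic distances underestimate the variance by a fixed factor until the acceptance rate is exponentially small in $\kappa_n$.

Several cases are not settled here. For $\mathcal W_p$ with $p<2$, we prove failure throughout (A1), but recovery only for tolerances $o(\kappa_n^{-1/2}\varepsilon_n^*)$. We do not treat the window $\log(1/q_n)\asymp\kappa_n$. When $1\in S$, Theorem 3.2(ii) locates the amplitude but does not give the limit of the model probabilities. Finally, our results do not cover the maximum mean discrepancy with a Gaussian kernel, whose spectrum decays faster than any power.

## Appendix A: Proof of Theorem 3.3

We use log-concavity, Anderson's inequality, and the Gaussian Poincaré and concentration inequalities (Bogachev, 1998). We also use the shift inequality
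$$\mathbb P(\|Y-h\|\le\varepsilon)\ge e^{-|h|_H^2/2}\,\mathbb P(\|Y\|\le\varepsilon),$$
where $H$ is the Cameron–Martin space. Write $Y=\sum_j\xi_jh_j$ for an orthonormal basis $(h_j)$ of $H$. We may assume that $H$ is dense.

The function $\ell_s(x,\cdot)$ is finite, convex and nonincreasing, and $\ell_s(x,\varepsilon)\ge\varphi(\varepsilon/s)$. Convexity gives, for $0<\eta\le1/4$,
$$\ell_s(x,(1-\eta)\varepsilon)-\ell_s(x,(1+\eta)\varepsilon)\le8\eta\,\ell_s(x,\varepsilon/2).\tag{1}$$

**Step 1: identities in finite dimension.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\xi\sim\gamma$. Put
$$B_\delta=\Big\{u:\Big\|\sum_{j\le d}u_jh_j\Big\|\le\delta\Big\},\qquad V(x)=-\log\gamma(x+B_\delta).$$
Let $\mu(x)$ and $\Sigma(x)$ be the mean and covariance of $\gamma$ conditioned on $x+B_\delta$, and let $v_i$ be the eigenvalues of $\Sigma$. Then
$$\nabla V=\mu,\qquad\nabla^2V=\mathrm{Id}-\Sigma,\qquad 2V\ge|\mu|^2+\sum_i(v_i-1-\log v_i).\tag{2}$$
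The identities follow by differentiation. For the inequality, $V$ is the relative entropy of the conditioned law with respect to $\gamma$, and the normal law minimizes this entropy for a given mean and covariance. Since $V$ is convex, $0<v_i\le1$. By (2), $\sqrt{2V}$ is $1$-Lipschitz.

Fix a small $\varepsilon$. For $s\in[1/2,1]$, put $t=1/s$ and $\delta=\varepsilon/s$. Evaluate $\mu$ and $\Sigma$ at $t\xi$, and define
$$G(t,\delta)=\mathbb EV(t\xi),\qquad\Theta=\mathbb E\operatorname{tr}(\mathrm{Id}-\Sigma),\qquad\Phi(s)=G(1/s,\varepsilon/s).$$
The variable $V(t\xi)$ is minus the logarithm of the $N(0,s^2\mathrm{Id})$ probability of $\xi+B_\varepsilon$. Differentiating the normal density in $s$ gives
$$s\Phi'(s)=\Theta-\mathbb E|\mu|^2.\tag{3}$$
The chain rule gives $s\Phi'=-t\partial_tG-\delta\partial_\delta G$, and Gaussian integration by parts gives $t\partial_tG=t^2\Theta$. Hence
$$-\delta\partial_\delta G=(1+t^2)\Theta-\mathbb E|\mu|^2\le5\Theta.\tag{4}$$

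**Step 2: a lower bound on $\Theta$.** Maurey's (1991) inequality states that $\mathbb E\exp\{\operatorname{dist}(\xi,B)^2/4\}\le1/\gamma(B)$ for every closed set $B$. So we can write $\xi=b+h$ with $b\in B_{\delta/4}$ and $\mathbb E|h|^2\le4\varphi(\delta/4)$. Since $t\xi+B_\delta\supset th+B_{\delta/2}$, the shift inequality gives
$$G(t,\delta)\le9\varphi(\delta/4)$$
for every $\delta>0$ and $t\in[1,2]$. This argument follows Dereich and Lifshits (2005).

For $\delta=\varepsilon/s$ and all large $d$, Anderson's inequality gives $G(t,\delta)\ge-\log\gamma(B_{2\varepsilon})\ge\varphi(2\varepsilon)/2$. Therefore some $R=R(A,r)\ge2$ satisfies $G(t,R\delta)\le G(t,\delta)/2$. Convexity in $\delta$ gives $-\delta\partial_\delta G\ge G/(2R)$, and (4) yields
$$\Theta\ge G/(10R).\tag{5}$$

**Step 3: the derivative is positive.** Put $\vartheta=e^{-1-40R}$. By (2), at most $V/(20R)$ of the eigenvalues $v_i$ are below $\vartheta$. By (5), these contribute at most $\Theta/2$ to $\Theta$. Hence
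$$\mathbb E\operatorname{tr}\{\Sigma(\mathrm{Id}-\Sigma)\}\ge\vartheta\Theta/2.$$
The function $\mu$ is odd, so $\mathbb E\mu(t\xi)=0$. The Poincaré inequality gives
$$\mathbb E|\mu|^2\le t^2\,\mathbb E\operatorname{tr}\{(\mathrm{Id}-\Sigma)^2\}\le t^2(1-\vartheta/2)\Theta.$$
Take $s_*=(1+\vartheta/4)^{-1/2}$. For $s\in[s_*,1]$, (3) and (5) give $s\Phi'(s)\ge\vartheta\Theta/4\ge c\varepsilon^{-r}$. Consequently,
$$\Phi(1)-\Phi(s)\ge c(1-s)\varepsilon^{-r}.\tag{6}$$
The Poincaré inequality and (2) also give $\operatorname{Var}V(t\xi)\le2t^2G\le C\varepsilon^{-r}$.

**Step 4: passage to the limit.** The distribution function of $\|sY'-x\|$ is continuous on $(0,\infty)$, because $\ell_s(x,\cdot)$ is finite and convex. So $V(t\xi)\to\ell_s(Y,\varepsilon)$ almost surely as $d\to\infty$. The second moments are bounded, so (6) and the bounds on the mean and variance pass to the limit. The Lipschitz property passes to the limit as
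$$\big|\sqrt{2\ell_s(x+h,\varepsilon)}-\sqrt{2\ell_s(x,\varepsilon)}\big|\le|h|_H/s.\tag{7}$$
By Chebyshev's inequality and the Borel–Cantelli lemma, $\varepsilon^r\{\ell_s(Y,\varepsilon)-\mathbb E\ell_s(Y,\varepsilon)\}\to0$ almost surely along the sequence $\varepsilon=(1+\eta)^{-i}$. Interpolating by (1) and letting $\eta\to0$ proves part (i).

**Step 5: the Hilbert case.** In the eigenbasis of the covariance,
$$-\log\mathbb E\big(e^{-\tau\|sY'-Y\|^2/2}\mid Y\big)=\frac12\sum_j\log(1+\tau s^2\lambda_j)+\frac1{2s^2}\sum_j\frac{\tau s^2\lambda_j}{1+\tau s^2\lambda_j}\,\xi_j^2.$$
Let $c_\beta=\int_0^\infty\log(1+u^{-\beta})\,du$. Integration by parts gives $\int_0^\infty(1+u^\beta)^{-1}du=c_\beta/\beta$. By the strong law and summation by parts, the right side of the display is almost surely equivalent to
$$\tfrac12c_\beta(c_\lambda\tau)^{1/\beta}\psi_\beta(s)\qquad(\tau\to\infty).$$
This is uniform on compact sets of $s$, since both sums depend only on $\tau s^2$.

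De Bruijn's theorem (Bingham et al., 1987, Theorem 4.12.9) states that if $W\ge0$ and $-\log\mathbb Ee^{-\tau W}\sim b\tau^{1/\beta}$, then $-\log\mathbb P(W\le x)\sim\sup_{\tau>0}(b\tau^{1/\beta}-\tau x)$ as $x\to0$. This gives the limit in part (ii), and Chernoff's bound gives the uniform lower bound. ∎

Omitting the second sum in Step 5 gives, under the hypothesis of part (ii),
$$\varphi(\varepsilon)\asymp\varepsilon^{-2/(\beta-1)}.\tag{8}$$

## Appendix B: Acceptance Probabilities

This appendix reduces $\alpha_s$ to the probability of a Gaussian ball. We condition on the latent field $w$ of the observed data, and write $f=f_w$. The distribution function of $f_v$ is $F_v$. Constants may depend on $w$, and are uniform for $s$ in a compact subset of $(0,\infty)$. Convergence in conditional probability for almost every $w$ implies unconditional convergence in probability.

### B.1 Preliminary bounds

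All fields below have integral zero. Let $P_K$ be the projection onto $e_1,\dots,e_K$, let $Q_Kg=g-P_Kg$, and let $Ig(x)=\int_0^xg$. Then
$$\|Ig\|_2^2=\sum_j\frac{\langle g,e_j\rangle^2}{(\pi j)^2},\qquad|g|_H^2=\sigma_0^{-2}\sum_jj^{2a+1}\langle g,e_j\rangle^2.$$
The first identity also holds for a signed measure $\nu$ of total mass zero, with $I\nu$ its distribution function. Define
$$\rho_K(g)=K^{a-1}\|(Q_Kg)'\|_2+K^{a-3/2}\|(Q_Kg)'\|_\infty.$$
We have $\|Q_Kg\|_2\le K^{-a}\rho_K(g)$. Splitting $g$ at frequency $K$ gives
$$\begin{aligned}\|g\|_\infty&\le C\{K^{1/2}\|g\|_2+K^{1-a}\rho_K(g)\},\\ \|g'\|_2+K^{-1/2}\|g'\|_\infty&\le C\{K\|g\|_2+K^{1-a}\rho_K(g)\}.\end{aligned}\tag{9}$$

Direct summation gives $\mathbb E\rho_K(X)\le C$ and $\rho_K(h)\le CK^{-1/2}|h|_H$. By Gaussian concentration and the Borel–Cantelli lemma, almost every $w$ lies in $C^1$ and satisfies $\sup_K\rho_K(w)<\infty$. Also $|P_Kw|_H^2/K\to1$. Write the simulated field as $sX'=w+g$. Gaussian concentration gives, for $t\ge0$ and large $L$,
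$$\mathbb Ee^{tK\rho_K(g)}\le e^{C(t+t^2)K},\qquad\mathbb P\{\rho_K(g)>L\}\le e^{-cL^2K}.\tag{10}$$

Let $\nu_y$ and $\nu_z$ be the empirical measures minus the respective sampling laws $f_w$ and $f_{w+g}$. Then
$$\Delta=F_{w+g}-F_w+I\nu_z-I\nu_y.\tag{11}$$
Put $|\nu|_K^2=\sum_j\nu(e_j)^2\min(1,K/j)^2$. Suppose that the sampling density is bounded by a constant and that $K^2\le n$. Then for every $L$ there is $C_L$ such that
$$\mathbb P(|\nu|_K^2>C_LK/n)\le e^{-LK}.\tag{12}$$
To see this, note that $|\nu|_K$ is the supremum of $\nu$ over the functions $\sum_jb_j\min(1,K/j)e_j$ with $\sum b_j^2\le1$. These have bounded variance and are bounded by $2\sqrt K$. Also $\mathbb E|\nu|_K^2\le CK/n$. Talagrand's (1996) inequality bounds the supremum by $C\{\sqrt{K/n}+\sqrt{x/n}+\sqrt K\,x/n\}$ with probability at least $1-e^{-x}$. Take $x=LK$.

### B.2 The distances are locally norms

Let $\|G\|_*=(\int|G|^p\omega)^{1/p}$. Here $\omega=f^{1-p}$ for $\mathcal W_p$, while $(p,\omega)=(2,f)$ for $\mathcal C$ and $(p,\omega)=(2,1)$ for $\mathcal E$. In every case $c\|G\|_1\le\|G\|_*\le C\|G\|_2$. Put $b_n=1/\lceil n^{3/4}\rceil$, so that $b_n=o(\varepsilon_n^*)$. Ties in the pooled sample have probability zero and are excluded.

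**Lemma B.1.** *With probability tending to one over $y$, every $z$ satisfies*
$$c\|\Delta\|_*-Cb_n\le\mathcal D(y,z)\le C\|\Delta\|_*+Cb_n.$$
*Moreover, for any $\delta_n\to0$, uniformly over $z$ with $\|\Delta\|_*\le\delta_n$,*
$$\mathcal D(y,z)=(1+o(1))\|\Delta\|_*+O(b_n).$$

*Proof.* There is nothing to prove for $\mathcal E$. Let $\tilde F$ interpolate $F_y$ linearly between the multiples of $b_n$. By Bernstein's inequality for the cell counts, $\tilde F'/f\to1$ uniformly, in probability. Thus $\|\tilde F-F_y\|_\infty\le Cb_n$ and $\mathcal W_p(\tilde F,F_y)\le b_n$.

For $\mathcal W_p$, let $\Omega$ be the region between the graphs of $\tilde F$ and $F_z$. Fubini's theorem gives
$$\mathcal W_p^p(\tilde F,F_z)=p\iint_\Omega|x-\tilde F^{-1}(u)|^{p-1}dx\,du,$$
$$\|F_z-\tilde F\|_*^p=p\iint_\Omega\Big(\frac{|u-\tilde F(x)|}{f(x)}\Big)^{p-1}dx\,du.$$
The integrands are within constant factors of each other. If $\|\Delta\|_*\to0$, then $\|F_z-\tilde F\|_\infty\to0$, because $F_z$ is monotone and $\tilde F$ is Lipschitz. The ratio of the integrands then tends to one uniformly.

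For $\mathcal C$, the function $n\Delta$ starts and ends at zero, steps up at each $z_i$, and steps down at each $y_i$. Matching the up and down steps between each pair of adjacent levels shows that $\mathcal C$ is within $1/n$ of $\|\Delta\|_{L^2(F_y)}$. Put $R_1=F_z\circ F_y^{-1}$ and $R_2=F_z\circ\tilde F^{-1}$, extended by $0$ on the left and $1$ on the right. Then $\mathcal C=\|R_1-\mathrm{id}\|_2+O(1/n)$.

Each cell has mass at most $Cb_n$, so $R_1(u)\le R_2(u+Cb_n)$ and $R_2(u)\le R_1(u+Cb_n)$. Comparing positive and negative parts separately shows that $\|R_1-\mathrm{id}\|_2$ and $\|R_2-\mathrm{id}\|_2$ differ by $O(b_n)$. The latter equals $\|F_z-\tilde F\|_{L^2(\tilde F)}$. ∎

The derivative of $v\mapsto F_v$ at $w$ is
$$T_wg=I\Big\{f\Big(g-\int fg\Big)\Big\}.$$
Define the norm $\|g\|_w=\|T_wg\|_*$. For another field $\tilde w$, put $\chi=f_{\tilde w}/f_w$. Integration by parts gives
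$$T_{\tilde w}g=\chi\,T_wg-I(\chi'\,T_wg)+F_{\tilde w}\int\chi'\,T_wg.\tag{13}$$
Since $T_0g=Ig$, it follows that $\|T_wg\|_2\le C\|Ig\|_2$ and
$$c\|Ig\|_1\le\|g\|_w\le C\|Ig\|_2,\tag{14}$$
with constants locally uniform in $w\in C^1$. It also follows that $\|g\|_{\tilde w}/\|g\|_w\to1$ uniformly in $g\ne0$ as $\tilde w\to w$ in $C^1$.

From now on, put
$$r=\frac1{a+1},\qquad\beta=2a+3,\qquad\ell_s(\varepsilon)=-\log\mathbb P(\|sX'-w\|_w\le\varepsilon).$$

**Lemma B.2.** *For almost every $w$, $\ell_s(\varepsilon)\asymp\varepsilon^{-r}$ uniformly on compact sets of $s$. The conclusion of Theorem 3.3(i) holds for $\ell_s(\varepsilon)$ and $\pi_2$-almost every $s\in[s_*,1)$, with $s_*$ and $c$ depending on $w$. For quadratic distances, the conclusion of Theorem 3.3(ii) also holds, with $c$ depending on $w$.*

*Proof.* We first check that the small ball function of $X$ in the norm $\|\cdot\|_{\tilde w}$ satisfies $\varphi(\varepsilon)\asymp\varepsilon^{-r}$, locally uniformly in $\tilde w$. The upper bound follows from (8) and (14).

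For the lower bound, let $Z=\sum_{j\le K}\xi_j\sqrt2\sin(\pi jx)$. Its pointwise variance is at most $2K$ and has integral $K$, so $\mathbb E\|Z\|_1\ge c\sqrt K$. Since $\|Z\|_1$ is $1$-Lipschitz in $\xi$, we have $\mathbb P(\|Z\|_1\le c\sqrt K/2)\le e^{-c^2K/8}$. The covariance of $IX$ dominates that of $\sigma_0K^{-a-3/2}Z/\pi$. Anderson's inequality gives $\mathbb P(\|IX\|_1\le c'K^{-a-1})\le e^{-c^2K/8}$, as required.

Anderson's inequality now gives $\ell_s(\varepsilon)\ge c\varepsilon^{-r}$. For the reverse bound, take $J=\lceil C\varepsilon^{-r}\rceil$ with $\|Q_Jw\|_w\le\varepsilon/2$, and apply the shift inequality to $P_Jw$.

Next, apply Theorem 3.3 in the completion for $\|\cdot\|_{\tilde w}$, for every $\tilde w$ in a countable $C^1$-dense set of fields. By Fubini's theorem, for almost every $w$ the conclusions hold for all these norms and for $\pi_2$-almost every $s$ in the stated range. If $\|\cdot\|_{\tilde w}$ is within a factor $1\pm\eta$ of $\|\cdot\|_w$, then by (1) the corresponding values of $\ell_s$ differ by at most $C\eta\varepsilon^{-r}$. Letting $\tilde w\to w$ transfers the conclusions to $\ell_s(\varepsilon)$.

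It remains to check the eigenvalue hypothesis in the quadratic case. Asymptotics of this kind are classical, and we give a short argument. By (13), the map from $(\xi_j)$ to $\sqrt\omega\,T_{\tilde w}X\in L^2$ has the form $(\mathsf M+\mathsf K)\mathsf D$. Here $\mathsf D=(\sigma_0/\pi)\operatorname{diag}(j^{-\beta/2})$ in the sine basis, $\mathsf K$ is compact, and $\mathsf M$ is multiplication by the positive continuous function $v=f_{\tilde w}\sqrt\omega$. Let $k(t)$ count the singular values above $t$.

Approximate $v$ uniformly by a positive cosine polynomial, and approximate $\mathsf K$ in norm by an operator of finite rank. In the sine basis, multiplication by a cosine polynomial is a banded Toeplitz matrix plus a matrix of finite rank. The Toeplitz matrix is bounded below. So, up to finite rank and factors $1+O(\eta)$ in the singular values, we may replace $\mathsf M+\mathsf K$ by it.

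Cut the indices at the points $\lfloor(1+\eta)^i\rfloor$, stopping when the remaining block of the product has norm below $t$. Deleting the entries between blocks changes $k(t)$ by $O(\log(1/t))$. On each finite block, $\mathsf D$ is constant up to a factor $1+O(\eta)$. By Szegő's theorem, the eigenvalue distribution of a long Toeplitz block converges to the law of its symbol at a uniform point. Summing over blocks and letting $\eta\to0$ gives
$$t^{2/\beta}k(t)\to\int_0^1(\sigma_0v/\pi)^{2/\beta}.$$
Thus $\lambda_j\sim c_\lambda j^{-\beta}$ with $c_\lambda>0$. ∎

### B.3 Nonlinearity and sampling noise

**Lemma B.3.** *Fix $L$. Let $\rho_K(g)\le L$, $\|h\|_2\le LK^{-a}$ and $K^{-a-1}\le\delta\le K^{-a}$. Suppose that $\|G-T_wh\|_1\le L\delta$, where $G$ is either $F_{w+g}-F_w$ or $T_wg$. Then $\|g\|_\infty=o(1)$ as $K\to\infty$. If $\delta=K^{-a-1}$, then also*
$$\|F_{w+g}-F_w-T_wg\|_\infty=o(K^{-a-1}).$$
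*Both bounds are uniform in $g$ and $h$.*

*Proof.* We claim that $u=\|g\|_2\le CK^{3/2}\delta$. We may assume that $u\ge K^{3/2}\delta$. Then (9) gives $\|g\|_\infty\le CK^{1/2}u$ and $\|g'\|_\infty\le CK^{3/2}u$. Therefore
$$\int g\,dG=\operatorname{Cov}_f(g,h)-\int g'\,(G-T_wh)\le CK^{3/2}\delta u.$$
The left side equals $\int_0^1\operatorname{Var}_{f_{w+tg}}(g)\,dt$ for the first choice of $G$, and $\operatorname{Var}_f(g)$ for the second. The density $f_{w+tg}$ is bounded below when $t\|g\|_\infty\le1$. So in both cases the left side is at least
$$cu^2\min(1,\|g\|_\infty^{-1})\ge c'u\min(u,K^{-1/2}).$$
Since $a>2$, we have $K^{3/2}\delta=o(K^{-1/2})$, and the claim follows.

By (9), $\|g\|_\infty\le CK^2\delta=o(1)$. If $\delta=K^{-a-1}$, Taylor's formula bounds the remainder by $Cu^2\le CK^{1-2a}=o(K^{-a-1})$. ∎

The sampling noise has order $n^{-1/2}$ and may exceed the tolerance. The next lemma absorbs most of it into a shift of the field.

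**Lemma B.4.** *For every finite signed measure $\nu$ of total mass zero, there is $h=h(\nu)$ in the span of $e_1,\dots,e_K$ such that*
$$\|h\|_2\le C|\nu|_K,\qquad|h|_H\le CK^{a+1/2}|\nu|_K,\qquad\|I\nu-T_wh\|_2\le C|\nu|_K/K.$$

*Proof.* Put $\nu_K=\sum_{j\le K}\nu(e_j)e_j$, so that $\|I\nu-I\nu_K\|_2\le|\nu|_K/K$. The field $h^*=\nu_K/f-\int\nu_K/f$ satisfies $T_wh^*=I\nu_K$ and $\|h^*\|_2\le C|\nu|_K$. Take $h=P_Kh^*$. Then $\|T_w(h^*-h)\|_2\le C\|IQ_Kh^*\|_2\le C\|h^*\|_2/K$. ∎

**Proposition B.5.** *The following hold for almost every $w$.*

*(i) Let $\varepsilon=\varepsilon_n\to0$, possibly depending on $w$, and suppose that $K=\lceil\varepsilon^{-r}\rceil=o(\kappa_n)$. Then, uniformly on compact sets of $s$,*
$$-\log\alpha_s(\varepsilon)=\ell_s(\varepsilon)+o_p(K).$$

*(ii) For each $\eta>0$ there is $C_\eta$ such that $\alpha_1(\eta\varepsilon_n^*)\ge e^{-C_\eta\kappa_n}$ with probability tending to one.*

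*Proof.* We work on the event that the conclusions of Lemma B.1 hold and $|\nu_y|_K^2\le CK/n$. In part (i), $\varepsilon\sim K^{-a-1}$ and $\sqrt{K/n}=o(K^{-a})$. Choose $L$ with $\ell_s(\varepsilon/2)\le(L-1)K$.

**Upper bound in (i).** By (10) and the Dvoretzky–Kiefer–Wolfowitz inequality, we have $\rho_K(g)\le C$ and $\|I\nu_z\|_\infty\le C\sqrt{K/n}$ outside a set of simulations of probability at most $e^{-LK}$. If such a simulation is accepted, then (11) and Lemma B.1 give $\|F_{w+g}-F_w\|_1\le CK^{-a}$. Lemma B.3 with $h=0$ gives $\|g\|_\infty\le1$.

Conditionally on any $g$ with $\|g\|_\infty\le1$, the density $f_{w+g}$ is bounded and (12) applies. After discarding a further probability $e^{-LK}$, we may therefore assume that $|\nu_z|_K^2\le CK/n$.

Take $h=h(\nu_y-\nu_z)$. Then $\|h\|_2\le\tau_nK^{-a}$ for a fixed sequence $\tau_n\to0$. By (11),
$$\|\Delta-(F_{w+g}-F_w-T_wh)\|_2=o(\varepsilon).$$
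Lemma B.1, and Lemma B.3 with $\delta=K^{-a-1}$, now show that acceptance implies $\|g-h\|_w\le(1+o(1))\varepsilon$.

The shift $h$ depends on the simulation, so we use a net. The possible functions $Ih$ lie in an ellipsoid with semi-axes $\tau_nK^{-a}/(\pi j)$, $j\le K$. By the classical entropy bound, an ellipsoid with semi-axes $R/j$ contains a $\delta$-net of at most $e^{CR/\delta}$ points. With $\delta=\sqrt{\tau_n}K^{-a-1}$, this gives a net $\mathcal N$ of $e^{o(K)}$ shifts. Its mesh in $\|\cdot\|_w$ is $o(\varepsilon)$, and each of its points has $|h|_H=o(\sqrt K)$. Consequently,
$$\alpha_s(\varepsilon)\le2e^{-LK}+\sum_{h\in\mathcal N}\mathbb P\{\|sX'-w-h\|_w\le(1+o(1))\varepsilon\}\le e^{-\ell_s(\varepsilon)+o(K)},$$
where the last step uses (1) and (7).

**Lower bound in (i).** Fix $\eta\in(0,1/4)$ and take $h=h(\nu_y)$. By (1), (7) and (10), the event
$$\|g-h\|_w\le(1-\eta)\varepsilon,\qquad\rho_K(g)\le C$$
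has probability at least $\exp\{-\ell_s(\varepsilon)-8L\eta K-o(K)\}$. On this event, Lemma B.3 and (11) give $\Delta=T_w(g-h)+I\nu_z+o(\varepsilon)$ in $L^2$. By Lemma B.1, the simulation is accepted if also $\|I\nu_z\|_\infty\le\delta$, where $\delta=c\eta\varepsilon$ and $c$ is small.

Given $g$, the variable $\|I\nu_z\|_\infty$ is a Kolmogorov–Smirnov statistic, whose law does not depend on $g$. Komlós et al. (1975) couple the uniform empirical process to a Brownian bridge $B$ within $(C\log n+x)/\sqrt n$, except with probability $Ce^{-cx}$. Also $\mathbb P(\|B\|_\infty\le u)\ge ce^{-C/u^2}$ for all $u>0$. Since $n\delta\ge c\eta\kappa_n^a\gg K+\log n$, we obtain
$$\mathbb P(\|I\nu_z\|_\infty\le\delta\mid g)\ge ce^{-C/(n\delta^2)}-Ce^{-cn\delta}.\tag{15}$$
For fixed $\eta$, we have $1/(n\delta^2)=O(K^{2a+2}/n)=o(K)$, so the right side is $e^{-o(K)}$. Letting $\eta\to0$ proves (i).

**Part (ii).** Put $\varepsilon=\eta\varepsilon_n^*$ and $K=\lceil L\kappa_n\rceil$. For $h=h(\nu_y)$, Lemma B.4 gives $\|I\nu_y-T_wh\|_*\le CL^{-1/2}\varepsilon_n^*$. Fix $L$ so that this is at most $\varepsilon/4$. Then $\varepsilon\asymp K^{-a-1}$, $\|h\|_2=O(K^{-a})$ and $|h|_H^2=O(K)$. By (7), (10) and (15), the event
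$$\|g-h\|_w\le\varepsilon/4,\qquad\rho_K(g)\le C,\qquad\|I\nu_z\|_*\le\varepsilon/4$$
has probability $e^{-O(K)}$ for a large enough $C$. It implies acceptance, by (11) and Lemmas B.1 and B.3. ∎

## Appendix C: Proof of Theorem 3.1

An infinite sequence of observations determines $f_w$, and hence $w$. In turn, $w$ determines $s^2=\lim_J|P_Jw|_H^2/J$. So the model index is almost surely a function of the infinite sequence. Martingale convergence gives the statement about the exact posterior.

For ABC we use the following lemma.

**Lemma C.1.** *Assume (A1) and fix $w$. Let $S_+$ and $S_-$ be subsets of the support of $\Pi$, with $\Pi(S_+)>0$. Suppose that there are $c>0$ and a continuous function $\bar\ell(\varepsilon)\asymp\varepsilon^{-r}$ such that, for all small $\varepsilon$,*
$$\sup_{S_+}\ell_s(\varepsilon)\le\bar\ell(\varepsilon)-c\varepsilon^{-r},\qquad\inf_{S_-}\ell_s(\varepsilon)\ge\bar\ell(\varepsilon)+c\varepsilon^{-r}.$$
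*Then $\widehat\Pi_n(S_-)\xrightarrow{p}0$.*

*Proof.* The tolerance version follows directly from Proposition B.5(i).

In the quantile version, choose $\varepsilon_n\to0$ with $\bar\ell(\varepsilon_n)=\log(1/q_n)$. Then $K\asymp\log(1/q_n)=o(\kappa_n)$, so Proposition B.5(i) applies. With probability tending to one over $y$, the number of simulations within $\varepsilon_n$ of $y$ is binomial with mean at least $m_ne^{cK/2}$. Hence all retained simulations lie within $\varepsilon_n$, with probability tending to one. The expected number of simulations within $\varepsilon_n$ having $s\in S_-$ is at most $m_ne^{-cK/2}$. Markov's inequality completes the proof. ∎

Take $S_-=\{1\}$, $\bar\ell(\varepsilon)=\ell_1(\varepsilon)-c\varepsilon^{-r}$, and
$$S_+=\{s\in S:\ \ell_1(\varepsilon)-\ell_s(\varepsilon)\ge2c\varepsilon^{-r}\text{ for all }\varepsilon<c\}.$$
As $c\downarrow0$ these sets increase. By Lemma B.2, their union contains $\pi_2$-almost every point of $[s_*,1)$, which has positive $\pi_2$-measure by hypothesis. Lemma C.1 therefore applies for small $c$, and the theorem follows. ∎

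## Appendix D: Proof of Theorem 3.2

**Part (i).** Let $S_-$ be the part of the support of $\Pi$ outside $U$. We may assume that it is nonempty. It is compact, and the minimum of $\psi_\beta$ on it exceeds the minimum over the whole support. By Lemma B.2, $\varepsilon^r\ell_s(\varepsilon)$ converges to a strictly increasing continuous function of $\psi_\beta(s)$, with a uniform lower bound.

Choose $\bar c$ strictly between the two corresponding minima of this limit, and put $\bar\ell(\varepsilon)=\bar c\varepsilon^{-r}$. For small $c$, the set of $s$ with $\ell_s(\varepsilon)\le(\bar c-c)\varepsilon^{-r}$ for all $\varepsilon<c$ has positive prior mass. Lemma C.1 applies with this set as $S_+$.

**Part (ii).** Fix $\delta>0$ and let $S_-=\{s\in S:|s-1|\ge\delta\}$. We show that the exact posterior of $S_-$ is small at every dataset within $\eta\varepsilon_n^*$ of $y$, for some $\eta>0$.

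Put $K=\lceil\kappa_n\rceil$, $u(g)=K^a\|g\|_2$ and $\rho=\rho_K$. The scale $K^{-a}$ is the contraction rate of the exact posterior (van der Vaart and van Zanten, 2008). We need an exponential moment at this scale. Define
$$\Lambda_y(g)=\sum_i\log\frac{f_{w+g}}{f}(y_i)=n\nu_y(g)-n\log\int e^{g-\int fg}f,\qquad Z_s(y)=\mathbb E\,e^{\Lambda_y(sX'-w)}.$$
Thus $Z_s(y)/Z_1(y)$ is the exact Bayes factor of amplitude $s$ against $M_1$. We work on the event that the conclusions of Lemma B.1 hold and $|\nu_y|_K\le CK^{-a}$. Its probability tends to one.

**Step 1: an exponential moment.** By the Cauchy–Schwarz inequality, $|n\nu_y(g)|\le CK(u+\rho)$. Hence, when $\|g\|_\infty\le1$,
$$-C(u+\rho+u^2)\le\Lambda_y(g)/K\le C(u+\rho)-cu^2.\tag{16}$$
Choose $R$ with $C(R+1)+R\le cR^2$. For an arbitrary $g$, put $t=\max\{1,\rho(g),u(g)/R\}$. By (9), $\|g/t\|_\infty\le1$ for large $n$. Since $\Lambda_y$ is concave and vanishes at zero,
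$$\Lambda_y(g)/K+u(g)\le t\{\Lambda_y(g/t)/K+u(g/t)\}.$$
If $t=u(g)/R$, the expression in braces is nonpositive by (16). Otherwise it is bounded above by a constant, and $t\le1+\rho(g)$. So every $g$ satisfies
$$\Lambda_y(g)/K+u(g)\le C\{1+\rho(g)\}.$$
With $g=sX'-w$, (10) now gives $\mathbb E\exp\{\Lambda_y(g)+K(u+\rho)\}\le e^{CK}$.

By (8) with exponent $2a+1$, we have $\mathbb P(\|sX'\|_2\le K^{-a})\ge e^{-CK}$. Shifting by $P_Kw$ and using (10), we find that $u(g)+\rho(g)\le C$ with probability at least $e^{-CK}$. On this event $\|g\|_\infty\le1$, so (16) gives $Z_s(y)\ge e^{-CK}$. Writing $\mathbb E_s^y$ for the posterior expectation over $g$ given $s$ and $y$, we conclude that
$$\mathbb E_s^y\,e^{K(u+\rho)}\le e^{CK}\qquad\text{uniformly for }s\in S\cup\{1\}.\tag{17}$$

**Step 2: stability of the marginal likelihood.** Suppose that $\mathcal D(y,z)\le\eta\varepsilon_n^*$. For a quadratic distance and large $n$, Lemma B.1 gives $\|\Delta\|_2\le C\eta\varepsilon_n^*$. By (9),
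$$|\Lambda_z(g)-\Lambda_y(g)|=n\Big|\int g'\Delta\Big|\le C\eta K(u+\rho).\tag{18}$$
Now $Z_s(z)/Z_s(y)=\mathbb E_s^y\exp(\Lambda_z-\Lambda_y)$. For small $\eta$, (17) and Jensen's inequality give
$$\big|\log\{Z_s(z)/Z_s(y)\}\big|\le C\eta K,\tag{19}$$
where $C$ does not depend on $\eta$.

**Step 3: the Bayes factor at $y$.** For rational $\zeta>0$, put $J=\lceil\zeta K\rceil$ and define the nonrandom set of fields
$$\mathcal A=\big\{v:\ \big|J^{-1/2}|P_Jv|_H-1\big|\le\delta/2\big\}.$$
Chi-squared concentration gives $\mathbb P(sX'\in\mathcal A)\le2e^{-cJ}$ for $s\in S_-$. Let $p_1$ be the marginal density of the data under $M_1$, and let
$$\tilde p(y)=\int_{S_-}\mathbb E\Big[\mathbf 1\{sX'\in\mathcal A\}\prod_if_{sX'}(y_i)\Big]\pi_2(ds).$$
The integral of $\tilde p$ is at most $2e^{-cJ}$. Apply Markov's inequality under $p_1$, and then the Borel–Cantelli lemma. Almost surely, for every rational $\zeta$, we get $\tilde p(y)/p_1(y)\le e^{-cJ/2}$ for all large $n$.

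By (17), there is $R_1$ such that $\{u(g)\le R_1\}$ has posterior probability at least $1/2$ given any $s\in S$. On this set, $J^{-1/2}|P_Jg|_H\le CR_1\zeta^a$. Also $J^{-1/2}|P_Jw|_H\to1$. So for a small rational $\zeta=\zeta(w)$ and large $n$, the condition $u(g)\le R_1$ implies $w+g\in\mathcal A$. Therefore
$$\int_{S_-}\frac{Z_s(y)}{Z_1(y)}\,\pi_2(ds)\le\frac{2\tilde p(y)}{p_1(y)}\le2e^{-c\zeta K/2}.\tag{20}$$

**Step 4: conclusion.** By (19) and (20), at every $z$ with $\mathcal D(y,z)\le\eta\varepsilon_n^*$ the exact posterior probability of $S_-$ is at most $2\exp(2C\eta K-c\zeta K/2)$. Fix $\eta=\eta(w)$ so small that this tends to zero.

In the tolerance version, $\widehat\Pi_n$ is an average of exact posteriors at accepted datasets, and eventually $\varepsilon_n\le\eta\varepsilon_n^*$. In the quantile version, (A2) and Proposition B.5(ii) show that all retained datasets lie within $\eta\varepsilon_n^*$ of $y$, with probability tending to one. Conditionally on all the datasets, each simulated amplitude follows the exact posterior at its own dataset. In both versions, $\widehat\Pi_n(S_-)\xrightarrow{p}0$. ∎

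**Remark.** Since $\|\Delta\|_1\le\mathcal W_p$, the bound on $\|g'\|_\infty$ in (9) gives (18) whenever $\mathcal W_p\le\eta\kappa_n^{-1/2}\varepsilon_n^*$. So the conclusion of part (ii) holds for every $p\in[1,2]$ in the tolerance version with $\varepsilon_n=o(\kappa_n^{-1/2}\varepsilon_n^*)$.

## Appendix E: Proof of Corollary 4.1

The chain is stationary and uniformly mixing at a geometric rate. Its indicators satisfy
$$\operatorname{Cov}(\mathbf 1\{y_1\le x\},\mathbf 1\{y_{1+k}\le x'\})=p_0^k\{\min(x,x')-xx'\}.$$
For such sequences the empirical process converges weakly to the Gaussian process whose covariance is the sum over all lags (Billingsley, 1968, Theorem 22.1). Hence $\sqrt n(F_y-\mathrm{id})$ converges to $Y=\sqrt v\,B$, where $B$ is a Brownian bridge and $v=(1+p_0)/(1-p_0)$.

For fixed $N$, the rescaled distances converge jointly to $\|s_iY_i-Y\|$, $i\le N$. Here the $Y_i$ are independent copies of $Y$, with $s_i=1$ under $M_1$ and $s_i=v^{-1/2}$ under $M_2$. The norm is that of $L^2$ for $\mathcal E$ and of $L^1$ for $\mathcal W_1$. The limiting distances have no ties almost surely, so the retained model labels converge in law. In the limit experiment, the acceptance probabilities are exactly $e^{-\ell_s(Y,\varepsilon)}$.

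In $L^2$ the covariance eigenvalues are $v/(\pi j)^2$, so $\beta=2$. The inequality $\psi_2(s)=s+1/(2s)<\psi_2(1)$ holds exactly when $1/2<s<1$. For $s=v^{-1/2}$, this is the condition $0<p_0<3/5$. Theorem 3.3(ii) and the counting argument of Lemma C.1 give the first assertion.

In $L^1$, the bridge $B=\sum_j\xi_j\sqrt2\sin(\pi jx)/(\pi j)$ has $\varphi(\varepsilon)\asymp\varepsilon^{-2}$, by the argument at the start of Lemma B.2. Theorem 3.3(i) therefore applies to $Y$ with constants uniform in $v\in[1,4]$. For small $p_0$ we have $v^{-1/2}\in[s_*,1)$, and the same counting argument applies. ∎

## References

Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). Approximate Bayesian computation with the Wasserstein distance. *J. R. Stat. Soc. B* 81, 235–269.

Biau, G., Cérou, F. and Guyader, A. (2015). New insights into approximate Bayesian computation. *Ann. Inst. H. Poincaré Probab. Statist.* 51, 376–403.

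Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10, 340–355.

Dean, T. A., Singh, S. S., Jasra, A. and Peters, G. W. (2014). Parameter estimation for hidden Markov models with intractable likelihoods. *Scand. J. Statist.* 41, 970–987.

Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization. *J. Theoret. Probab.* 16, 427–449.

Dereich, S. and Lifshits, M. A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces. *Ann. Probab.* 33, 1397–1421.

Frazier, D. T. (2020). Robust and efficient approximate Bayesian computation: a minimum distance approach. arXiv:2006.14126.

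Grazian, C. (2024). Approximate Bayesian computation with statistical distances for model selection. arXiv:2410.21603.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 111–131.

Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. *Ann. Statist.* 53. arXiv:2206.06991.

Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* 83, 509–516.

Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *J. R. Stat. Soc. B* 76, 833–859.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.* 1, 188–197.

Møller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. *Scand. J. Statist.* 25, 451–482.

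Nguyen, H. D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

Nguyen, H. D., Arbel, J., Lü, H. and Forbes, F. (2020). Approximate Bayesian computation via the energy statistic. *IEEE Access* 8, 131683–131698.

Park, M., Jitkrittum, W. and Sejdinovic, D. (2016). K2-ABC: approximate Bayesian computation with kernel embeddings. *Proceedings of AISTATS*.

Pestov, V. G. (2025). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

Preiss, D. (1979). Gaussian measures and covering theorems. *Comment. Math. Univ. Carolin.* 20, 95–99.

Preiss, D., Riss, E. and Tišer, J. (2021). A set of positive Gaussian measure with uniformly zero density everywhere. *J. Eur. Math. Soc.* 23.

Robert, C. P., Cornuet, J.-M., Marin, J.-M. and Pillai, N. S. (2011). Lack of confidence in approximate Bayesian computation model choice. *Proc. Natl. Acad. Sci. USA* 108, 15112–15117.

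Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* 126, 505–563.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36, 1435–1463.
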